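# THE GENERATION COST OF BATCH DIVERSITY FOR LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting a batch from independent responses can raise diversity while each returned response keeps the model's distribution. We study how many responses such a selection must generate. A selection rule is *exact* if it preserves the response distribution of every model, and it may stop adaptively. For every model and every exchangeable target batch distribution with the model's marginals, we bound the least expected cost of an exact rule from above and below by quantiles of one explicit statistic. The remaining factors are polynomial in the batch size and the inverse accuracy. At fixed accuracy, adaptive stopping saves at most two logarithmic factors over a fixed pool, and at most a constant factor for fixed batch size. For Gaussian features and fixed batch size, we determine the optimal diversity gain of exact rules up to a factor $1+o(1)$ as the cost grows, uniformly in the dimension and covariance. The Release method attains this gain, and any fixed fraction of the infinite-pool gain has cost exponential in the effective dimension. For isotropic Gaussian features and rules that may use the model, we also determine the high-dimensional frontier between diversity, positive distortion, and cost.

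## 1 INTRODUCTION

A diverse batch of $B$ responses can be obtained by generating many responses and discarding most of them. We ask how many must be generated when each returned response has to keep the model's distribution. The answer depends on the model and on the dependence wanted within the batch. We therefore develop a theory that applies to one model at a time and allows arbitrary stopping rules.

Anonymous (2026) defines batch diversity and distortion and finds the maximum diversity at each distortion bound. That work proposes Release, which selects from a fixed pool, and Diversity-Adaptive Release (DAR), which sets the pool size from a pilot. Its diversity guarantees concern pools that grow without bound. It leaves open how close a finite pool comes to the limit and whether adaptive methods can save responses with less loss of diversity.

Several methods preserve marginals with other forms of access. Arithmetic sampling (Vilnis et al., 2023) and its token-ordered variant (Sato, 2026) control the decoder. Minibatch optimal transport uses only samples and fixes their number (Fatras et al., 2020; Boïté et al., 2026). Bernoulli factories stop adaptively (Huber, 2016). The closest study of exact adaptive coupling is Lee (2027), who matches one draw from each of two unknown discrete distributions. Lee finds the optimum under a hard cap and sharp rates under a mean budget for power laws. Our first two theorems cover every batch size and every target dependence.

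Other results concern selection from known distributions. Chatterjee & Diaconis (2018) relate the sample size of importance sampling to a Kullback–Leibler divergence. Mutual covering lemmas select a dependent tuple from independent lists (El Gamal & van der Meulen, 1981; Liu et al., 2019), and we use their likelihood-ratio weights. Bounds on all marginal densities also appear as spread conditions in threshold theory (Frankston et al., 2021). These results do not require correct marginals for every model. We show that this requirement changes the exponent of the cost.

Our concentration estimates come from hypercontractivity for global functions (Keevash et al., 2024; Keller et al., 2023). Lemmas A.2 and B.1 adapt the moment and level inequalities of those works, and we prove the versions we need. The new connection is that exactness forces the inclusion probability of a truncated adaptive rule to be a global function.

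We make three contributions. (i) For every model, we characterize the cost of approximating a batch distribution with an exact rule, up to a change in accuracy and factors that do not depend on the model. (ii) We simulate any exact rule on a fixed pool. For bounded features and fixed accuracy, Release at zero distortion is therefore optimal on every prompt up to logarithmic factors in cost. (iii) For Gaussian features and fixed $B$, we derive the asymptotically optimal diversity of exact rules and show that Release attains it. In the isotropic high-dimensional limit, we also derive the optimum at positive distortion for rules that may use the model.

## 2 A Theory of Generation Cost

We first define selection rules and a statistic that measures dependence within a batch. We then bound the cost from both sides and relate it to total correlation. The proofs are in Appendix A.

**Setting.** Fix a prompt and $B\ge2$. Responses lie in a standard Borel space $\mathcal Y$, and a *model* is a probability measure on $\mathcal Y$. The model of interest is $P$. For an exchangeable measure $\Pi$ on $\mathcal Y^B$, write $\Pi_s$ for the marginal of its first $s$ coordinates. Logarithms are natural, $\mathrm{TV}(\Pi,\Pi')=\sup_A|\Pi(A)-\Pi'(A)|$, and $C$ denotes a sufficiently large absolute constant.

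Let $\phi:\mathcal Y\to\mathbb R^d$ be a feature map whose distribution $P_0$ under $P$ has mean $m_0$, covariance $\Sigma$, and $s_0^2=\operatorname{tr}\Sigma\in(0,\infty)$. Let $X_1,\dots,X_B$ be the features of an exchangeable batch. The diversity and distortion of Anonymous (2026) are

$$\mathrm{Div}=\frac{\mathbb E\|X_1-X_2\|^2}{2s_0^2},\qquad D=\frac{W_2(\mathcal L(X_1),P_0)}{s_0}.$$

Independent sampling has $\mathrm{Div}=1$, so we call $\mathrm{Div}-1$ the *gain*.

**Definition 2.1.** A *selection rule* reads independent responses $Y_1,Y_2,\dots$ from a model $Q$ and may use an independent seed. At a stopping time $\tau$, it returns the responses at $B$ distinct indices in $\{1,\dots,\tau\}$, in uniformly random order. Its output distribution is $\Pi^Q$, and its *cost* at $Q$ is $\mathbb E_Q\tau$.

The rule is *exact* if, for every $Q$, it stops almost surely and $\Pi_1^Q=Q$. It is an *equal-inclusion rule of size $N$* if $\tau=N$ and, given any pool, each index is returned with probability $B/N$.

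Equal-inclusion rules are exact. At zero distortion, Release without optimization error is an equal-inclusion rule that maximizes the expected sum of squared feature distances in each pool. DAR at zero distortion is also exact (Anonymous, 2026, Proposition C.3). An exact rule may be designed for $P$ and may be arbitrarily slow on other models.

**Definition 2.2.** Let $\Pi$ be an exchangeable distribution with $\Pi_1=P$. Let $r_s$ be a symmetric density of $\Pi_s$ with respect to $P^{\otimes s}$, set to $\infty$ on a symmetric null set that carries any singular part. The *dependence index* and its quantiles are

$$K(y)=\max_{S\subseteq\{1,\dots,B\},\ |S|\ge2} r_{|S|}(y_S)^{1/(|S|-1)},\qquad \kappa_\varepsilon(\Pi)=\inf\{\kappa\ge1:\Pi(K>\kappa)\le\varepsilon\}.$$

Intuitively, one member of a sub-batch must be accepted as drawn. The other $|S|-1$ members must supply its whole likelihood ratio.

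**Theorem 2.3.** *Let $\Pi$ be exchangeable with $\Pi_1=P$, and let $0<\varepsilon<1/3$.*

*(a) If an exact rule has cost $n$ at $P$ and $\mathrm{TV}(\Pi^P,\Pi)\le\varepsilon$, then*

$$n\ge\frac{\varepsilon^2}{15B}\,\kappa_{3\varepsilon}(\Pi).$$

*(b) An equal-inclusion rule of size $N$ with $\mathrm{TV}(\Pi^P,\Pi)\le\varepsilon$ exists for every integer*

$$N\ge\frac{CB^2\log(B/\varepsilon)}{\varepsilon^2}\,\kappa_{\varepsilon/2}(\Pi).$$

Neither bound involves the number of possible responses or the dimension of the features.

Exactness is essential in (a). Let $P$ be uniform on $m$ responses, let $B=2$, and let $\Pi$ return two equal responses. Then $K=m$, so exact rules have cost of order at least $m$. A rule that must work only at $P$ can wait for the first repeat, at cost $O(\sqrt m)$.

**Cost and total correlation.** For responses with many independent parts, Theorem 2.3 gives the exact exponent.

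**Corollary 2.4.** *Fix $B$ and $0<\varepsilon<1/3$. Let $\pi$ be exchangeable with marginal $p$ and $\mathrm{KL}(\pi\|p^{\otimes B})<\infty$. Let $n_m$ be the infimal cost at $p^{\otimes m}$ of an exact rule whose output is within $\varepsilon$ of $\pi^{\otimes m}$ in total variation. Then*

$$\lim_{m\to\infty}\frac{\log n_m}{m}=\frac{\mathrm{KL}(\pi\|p^{\otimes B})}{B-1}.$$

The corresponding inequality holds for every model.

**Proposition 2.5.** *Let a selection rule have cost $n<\infty$ at $P$, and put $L_n=\log(120n/B)$. Then $\mathrm{KL}(\Pi^P\|P^{\otimes B})\le BL_n$. If the rule is exact, then*

$$\mathrm{KL}(\Pi^P\|P^{\otimes B})\le(B-1)L_n.$$

## 3 METHOD

Theorem 2.3 compares adaptive and fixed-pool rules with a polynomial loss in $B$. We now give a direct simulation whose loss is logarithmic at fixed accuracy. The proofs are in Appendix B.

### 3.1 FIXED-POOL SIMULATION

For weights $q(J)\ge0$ on the $B$-subsets of $\{1,\dots,N\}$, define the *load* of index $i$ by

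$$\Lambda_i=\frac NB\sum_{J\ni i}q(J).$$

Equal inclusion means that every load is one. Algorithm 1 averages a truncated rule over subsamples and then repairs the loads.

**Algorithm 1** Fixed-pool simulation of an exact rule: parameters $n,\varepsilon,N$

1. Put $\delta=\varepsilon/8$ and $M=\lceil2n/\varepsilon\rceil$. Generate a pool of $N$ responses.
2. Let $q(J)$ be the probability, given the pool, that the rule stops within $M$ steps and returns $J$ when it reads the pool in uniformly random order.
3. Put $q'(J)=(1-2\delta)q(J)$ if $\Lambda_i\le1+\delta$ for all $i\in J$, and $q'(J)=0$ otherwise.
4. Choose $J$ with probability $q'(J)$. With the remaining probability $\eta$, choose $J$ by systematic sampling with inclusion probabilities $\eta^{-1}\big(B/N-\sum_{J'\ni i}q'(J')\big)$. Return the responses in $J$ in uniformly random order.

**Theorem 3.1.** *Let an exact rule have cost at most $n$ at $P$, and let $0<\varepsilon<1/3$. For every integer*

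$$N\ge\frac{Cn}{\varepsilon^3}\,\log\frac B\varepsilon\;\min\Big\{B,\ \log\frac n\varepsilon\Big\},\tag{1}$$

*some equal-inclusion rule of size $N$ has output distribution within $\varepsilon$ of $\Pi^P$ in total variation. If (1) holds with $\log(n/\varepsilon)$ in place of the minimum, Algorithm 1 is such a rule.*

Algorithm 1 does not use $P$. It works simultaneously for all models on which the original cost is at most $n$.

### 3.2 OPTIMALITY OF RELEASE

**Corollary 3.2.** *Suppose $\phi(\mathcal Y)$ has diameter at most $\Delta$. Let an exact rule have cost at most $n$ and diversity $v$ at $P$. If $0<\varepsilon<1/3$ and $N$ satisfies (1), then Release with pool size $N$, zero distortion, and no optimization error has diversity at least $v-\varepsilon\Delta^2/(2s_0^2)$.*

The corollary covers unit embeddings and one-hot classes. It applies to DAR at zero distortion and to every exact improvement of DAR. The same proof works for any symmetric batch utility with values in $[0,1]$, with loss $\varepsilon$, if that utility replaces the objective of Release.

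**Relation to unbiased estimation.** Under a hard cap on $\tau$, completeness of the sample counts determines the conditional marginal of an exact rule (Halmos, 1946; Lee, 2027). A bound on the mean of $\tau$ at one model gives no cap, and truncation destroys exactness. Resampling a pool with replacement imitates fresh responses only until an index repeats, which suggests a pool of order $n^2$. Theorem 3.1 shows that a nearly linear pool suffices.

## 4 Diversity at Finite Cost

We now compute the optimal diversity for Gaussian features. The proofs are in Appendix C.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma/\operatorname{tr}\Sigma$, and put $d_{\rm eff}=1/\sum_j\sigma_j^2$. For $-1<a<1/(B-1)$ and $I\ge0$, define

$$\psi(a)=-\tfrac12\log\big[(1-(B-1)a)(1+a)^{B-1}\big],\qquad G(I)=\max\Big\{\sum_j\sigma_ja_j:\sum_j\psi(a_j)\le I\Big\}.$$

Here $\psi(a)$ is the total correlation of $B$ standard normal variables that are jointly Gaussian with pairwise correlation $-a$. Thus $G$ divides a budget of total correlation among the principal directions.

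### 4.1 Zero distortion

**Theorem 4.1.** *Suppose $P_0$ is Gaussian.*

*(a) Every exact rule with cost $n<\infty$ at $P$ satisfies*

$$\mathrm{Div}-1\le G\big((B-1)L_n\big)\le2\sqrt{\frac{L_n}{B\,d_{\rm eff}}}.$$

*(b) Let $\mathrm{Div}_N$ be the diversity of Release with pool size $N$, zero distortion, and no optimization error. For fixed $B$, as $N\to\infty$,*

$$\mathrm{Div}_N-1=(1+o(1))\,G\big((B-1)\log N\big),$$

*uniformly over $d$ and $\Sigma$. The supremum of the gain over exact rules with cost at most $N$ has the same asymptotics.*

The infinite-pool gain for Gaussian features is $1/(B-1)$. By (a), an exact rule that attains a fraction $\theta$ of this gain has cost

$$n\ge\frac B{120}\exp\Big(\frac{\theta^2d_{\rm eff}}{4B}\Big).$$

Two cases of (b) have closed forms. If $\sigma_1^2d_{\rm eff}\log N\to0$, then

$$\mathrm{Div}_N-1\sim2\sqrt{\frac{\log N}{B\,d_{\rm eff}}}.\tag{2}$$

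If $\Sigma=I_d$, $d\to\infty$, and $(\log N)/d\to R>0$, then $\mathrm{Div}_N$ converges to the root $v\in(1,B/(B-1))$ of

$$v^{B-1}\big(B-(B-1)v\big)=e^{-2(B-1)R}.\tag{3}$$

An upper bound of the same kind holds for sub-Gaussian features.

**Proposition 4.2.** *Suppose $\int e^{\langle u,x-m_0\rangle}dP_0(x)\le e^{\beta u^\top\Sigma u/2}$ for all $u\in\mathbb R^d$. Then every exact rule with cost $n<\infty$ at $P$ satisfies*

$$\mathrm{Div}-1\le2\beta\left(\sqrt{\frac{L_n}{B\,d_{\rm eff}}}+\frac{\sigma_1L_n}{B}\right).$$

### 4.2 Positive distortion

We next drop exactness and impose the distortion bound only at $P$. The rule may use knowledge of $P$.

**Theorem 4.3.** *Fix $B$, $\rho>0$, and $R>0$, and let $P_0=\mathcal N(m_0,I_d)$. As $d\to\infty$, the supremum of $\mathrm{Div}$ over selection rules with cost at most $e^{dR}$ and $D\le\rho$ at $P$ converges to*

$$\max\Big\{t^2(1+a):\ 1\le t\le1+\rho,\ \ 0\le a<\tfrac1{B-1},\ \ \tfrac B2(t^2-1-\log t^2)+\psi(a)\le BR\Big\}.\tag{4}$$

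As $R\to\infty$, (4) tends to $(1+\rho)^2B/(B-1)$, the unlimited-cost optimum of Anonymous (2026, Theorem 2.3). As $\rho\downarrow0$, the constraint becomes $\psi(a)\le BR$, whereas exact rules have $\psi(a)\le(B-1)R$. Preserving the distribution of every model therefore multiplies the cost exponent by $B/(B-1)$.

## 5 Conclusion

The dependence index governs the cost of exact selection for every model. At fixed accuracy, adaptive stopping changes this cost by at most logarithmic factors. For Gaussian features and fixed batch size, Release has asymptotically optimal gain among exact rules. Approaching the infinite-pool diversity nevertheless requires a number of responses exponential in the effective dimension.

## 6 Limitations and Future Work

Cost counts complete responses to one prompt. Our bounds do not restrict decoding methods, early rejection of partial responses, or the allocation of a budget across prompts.

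We do not claim that the powers of $B$ and $\varepsilon$, or the logarithms in (1), are optimal. Adaptivity can improve the dependence on accuracy in related problems (Lee, 2027). Our constructions need not be computationally efficient.

Theorem 4.3 bounds the diversity of Release at positive distortion but does not determine it. The Gaussian formulas are asymptotic, and we do not test them on embeddings of real responses.

## A PROOFS FOR SECTION 2

Write $[m]=\{1,\dots,m\}$ and $(m)_t=m(m-1)\cdots(m-t+1)$. For a nonnegative measure $\mu$, let $|\mu|$ be its mass. Since $(m-1)!\ge(m/e)^{m-1}$, comparing geometric means gives

$$(m-1)_t\ge(m/e)^t\qquad(0\le t\le m-1).\tag{5}$$

For $M\ge B$, the *truncated rule* reads $Y_1,\dots,Y_M$ in uniformly random order. Let $J\subseteq[M]$ be the returned set if the rule stops within $M$ steps, and put $J=\varnothing$ otherwise. Let $\mu$ be the output measure under $P$ on the event $J\ne\varnothing$. Then $\mu\le\Pi^P$ and $|\mu|=\Pr(\tau\le M)$. By symmetry and uniform ordering,

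$$\frac{d\mu_s}{dP^{\otimes s}}(y)=\frac{(M)_s}{(B)_s}\Pr\big([s]\subseteq J\mid Y_{[s]}=y\big).\tag{6}$$

**Lemma A.1.** *For an exact rule and every $S\subseteq\{2,\dots,M\}$, almost surely under $P$,*

$$\Pr(1\in J\mid Y_1,Y_S)\le\frac BM\,e^{2|S|}.\tag{7}$$

*Moreover, $\mu_s\le(e^2M/B)^{s-1}P^{\otimes s}$ for $1\le s\le B$.*

*Proof of Lemma A.1.* Let $f(y;y_2,\dots,y_M)$ be the probability that $1\in J$ given the pool $(y,y_2,\dots,y_M)$. It is symmetric in its last $M-1$ arguments and does not depend on the model. Put $F_Q(y)=\int f(y;\cdot)\,dQ^{\otimes(M-1)}$. For every measurable $A$, exactness gives

$$Q(A)\ge\frac1B\sum_{i=1}^M\Pr\nolimits_Q(i\in J,\ Y_i\in A)=\frac MB\int_AF_Q\,dQ.$$

Hence $F_Q\le B/M$ almost everywhere with respect to $Q$.

Fix $t\le M-1$ and $z_1,\dots,z_t\in\mathcal Y$, and take

$$Q=\Big(1-\frac tM\Big)P+\frac1M\sum_{i=1}^t\delta_{z_i}.$$

Then $P\ll Q$. Expand $Q^{\otimes(M-1)}$ and keep only the terms in which each of the $t$ point masses is used exactly once. With $f_t(y;z)=\int f(y;z,\cdot)\,dP^{\otimes(M-1-t)}$, we obtain, for $P$-almost every $y$,

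$$\frac BM\ge\frac{(M-1)_t}{M^t}\Big(1-\frac tM\Big)^{M-1-t}f_t(y;z)\ge\frac{(M-1)_t}{(eM)^t}f_t(y;z).\tag{8}$$

The second inequality uses $(1-u)\log(1-u)\ge-u$. Fubini's theorem and (5) give (7).

For $s=t+1$, the conditional probability in (6) is at most $f_t$. By (8) and (5), the density in (6) is at most $(eM)^t/(B-1)_t\le(e^2M/B)^t$. □

A symmetric function $h$ of $s$ variables is *degenerate* if its $P$-integral in each variable vanishes. For $0\le j\le s\le m$, put

$$w_j(h,m)=\binom{m-j}{s-j}^{1/2}\operatorname*{ess\,sup}_{y_1,\dots,y_j}\|h(y_1,\dots,y_j,\cdot)\|_{L^2(P^{\otimes(s-j)})}.$$

**Lemma A.2.** *Let $h$ be bounded and degenerate, let $Y_1,\dots,Y_m$ be independent with distribution $P$, and put $H=\sum_{T\subseteq[m],\,|T|=s}h(Y_T)$. For every real $k\ge2$,*

$$\|H\|_k\le(4\sqrt k)^s\max_{0\le j\le s}k^{j/2}w_j(h,m).$$

*Proof of Lemma A.2.* Put $\theta=1/(2\sqrt k)$. Let $a$ be a vector and $Z$ a bounded centered random vector in a Hilbert space. The Hessian of $\|x\|^k$ has norm at most $k^2\|x\|^{k-2}$, so

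$$\mathbb E\|a+\theta Z\|^k\le\|a\|^k+\frac k8\,\mathbb E\big[(\|a\|+\theta\|Z\|)^{k-2}\|Z\|^2\big].$$

Also $\|a\|+\theta\|Z\|\le(1+\frac1{2k})\max\{\|a\|,\sqrt k\|Z\|\}$. The last term is therefore at most

$$\frac{\sqrt e}8\Big(k\|a\|^{k-2}\mathbb E\|Z\|^2+k^{k/2}\mathbb E\|Z\|^k\Big).$$

Convexity of $u\mapsto u^{k/2}$ gives

$$\mathbb E\|a+\theta Z\|^k\le\big(\|a\|^2+\mathbb E\|Z\|^2\big)^{k/2}+k^{k/2}\mathbb E\|Z\|^k.\tag{9}$$

Let $E_i$ integrate out $Y_i$. Put $\partial_i=I-E_i$, $\partial_S=\prod_{i\in S}\partial_i$, and $\mathcal T_m=\prod_{i\le m}(E_i+\theta\partial_i)$. Every bounded Hilbert-valued function $f$ satisfies

$$\mathbb E\|\mathcal T_mf\|^k\le\sum_{S\subseteq[m]}\mathbb E\Big[\big(k^{|S|}\,\mathbb E[\|\partial_Sf\|^2\mid Y_S]\big)^{k/2}\Big].\tag{10}$$

To prove (10) by induction, apply (9) in $Y_m$:

$$E_m\|\mathcal T_mf\|^k\le\big(E_m\|\mathcal T_{m-1}f\|^2\big)^{k/2}+k^{k/2}E_m\|\mathcal T_{m-1}\partial_mf\|^k.$$

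For the first term, regard $f$ as a function of $m-1$ variables with values in the Hilbert space of square-integrable functions of $Y_m$. The induction hypothesis gives the terms of (10) with $m\notin S$. For the second term, apply the hypothesis to $\partial_mf$ at each fixed $Y_m$. This gives the terms with $m\in S$.

Now $\mathcal T_mH=\theta^sH$ and $\partial_SH=\sum_{T\supseteq S}h(Y_T)$. Let $\Gamma$ be the maximum in the statement. Orthogonality gives $k^{|S|}\mathbb E[(\partial_SH)^2\mid Y_S]\le\Gamma^2$. Hence

$$\theta^{sk}\|H\|_k^k\le\Gamma^{k-2}\sum_Sk^{|S|}\|\partial_SH\|_2^2=\Gamma^{k-2}(1+k)^s\|H\|_2^2\le(1+k)^s\Gamma^k.$$

Finally, $(1+k)^{1/k}\le2$. □

We use Lemma A.2 through the decomposition of Hoeffding (1948). For a bounded symmetric function $f$ of $m$ variables, the kernels

$$h_s(y)=\sum_{T\subseteq[s]}(-1)^{s-|T|}\,\mathbb E[f\mid Y_T=y_T]$$

are degenerate, and $f=\sum_{T\subseteq[m]}h_{|T|}(Y_T)$. If $U$ is the average of $f$ over the $m$-subsets of $m'\ge m$ independent responses, then

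$$U-\mathbb Ef=\sum_{s=1}^mc_s\sum_{T\subseteq[m'],\,|T|=s}h_s(Y_T),\qquad c_s=\frac{(m)_s}{(m')_s}\le\Big(\frac m{m'}\Big)^s.\tag{11}$$

Measurable pool-dependent weights $q$ *induce* the measure $\mathbb E\sum_Jq(J)\nu_J$, where $\nu_J$ is the distribution of a uniform ordering of $Y_J$.

**Lemma A.3.** *Let $0<\varepsilon<1/3$, $\delta=\varepsilon/8$, $\ell=\log(B/\delta)$, and $N\ge B/\delta$. Suppose that under $P$ the weights $q$ induce $\mu\le\Pi$, where $\Pi$ is a probability measure and $|\mu|\ge1-\varepsilon/2$. Suppose also that*

$$\|(\Lambda_i-1)_+\|_\ell\le\delta/e\qquad\text{for every }i.\tag{12}$$

*Then steps 3 and 4 of Algorithm 1 define an equal-inclusion rule whose output under $P$ is within $\varepsilon$ of $\Pi$.*

*Proof of Lemma A.3.* On every pool, the loads $\Lambda_i'$ of $q'$ are at most $(1+\delta)(1-2\delta)\le1-\delta$. The mass of $q'$ is their average, so $\eta\ge\delta$. The numbers $B(1-\Lambda_i')/(N\eta)$ lie in $[0,1]$ and sum to $B$.

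Partition $[0,B)$ into intervals of these lengths. Select the intervals that contain $V,V+1,\dots,V+B-1$, with $V$ uniform on $[0,1)$. This is systematic sampling (Madow, 1949), and it returns $B$ distinct indices with the prescribed probabilities. Each index then has total inclusion probability $B/N$.

With $Z=(\Lambda_i-1)_+$, we have $\Lambda_i\mathbf 1_{\{Z>\delta\}}\le(1+\delta)(Z/\delta)^\ell$. The expected weight of sets that contain an index with $\Lambda_i>1+\delta$ is therefore at most $2Be^{-\ell}=2\delta$. Scaling removes at most $2\delta$ more. The measure induced by $q'$ thus has mass at least $1-\varepsilon$. Both $\Pi$ and the output distribution dominate it. □

**Lemma A.4.** *Keep $\delta$ and $\ell$ from Lemma A.3. Let $\kappa\ge1$, and let $\mu$ be exchangeable with $\mu_s\le\kappa^{s-1}P^{\otimes s}$ for $1\le s\le B$. Let $r$ be its symmetric density. If $N\ge C\kappa B^2\ell/\delta^2$, then the weights $q(J)=r(Y_J)/\binom NB$ induce $\mu$ and satisfy (12).*

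*Proof of Lemma A.4.* The weights induce $\mu$ because $Y_J\sim P^{\otimes B}$. Condition on $Y_i=y$. Then $\Lambda_i$ is the statistic $U$ in (11) for $f=r(y,\cdot)$, $m=B-1$, and $m'=N-1$.

For almost every $y$, the marginal bounds give $\mathbb E[f\mid Y_T]\le\kappa^{|T|}$. In particular, $\mathbb Ef\le1$. They also give

$$|h_s|\le(2\kappa)^s,\qquad\|h_s(z_1,\dots,z_j,\cdot)\|_1\le2^s\kappa^j.$$

Thus $w_j(h_s,N-1)\le N^{(s-j)/2}2^s\kappa^{(s+j)/2}$. Since $c_s\le(B/N)^s$ and $\ell\kappa\le N$,

$$c_s\ell^{j/2}w_j(h_s,N-1)\le\big(2B\sqrt{\kappa/N}\big)^s.$$

Lemma A.2 bounds the conditional $L^\ell$ norm of $\Lambda_i-\mathbb Ef$ by $\sum_{s\ge1}(8B\sqrt{\ell\kappa/N})^s\le\delta/e$. Integrating over $y$ gives (12). □

*Proof of Theorem 2.3(a).* We may assume $n<\infty$. Truncate at $M=\lceil n/\varepsilon\rceil\le2n/\varepsilon$. Markov's inequality gives $|\mu|\ge1-\varepsilon$. Put $\kappa=e^2M/B$ and $u=B^2/\varepsilon$. By Lemma A.1 and $\int r_s\,dP^{\otimes s}\le1$,

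$$\mu(K>\kappa u)\le\sum_{s=2}^B\binom Bs\kappa^{s-1}P^{\otimes s}\big(r_s>(\kappa u)^{s-1}\big)\le\sum_{s=2}^B\binom Bsu^{1-s}\le\frac{B^2}u=\varepsilon.$$

Hence $\Pi(K>\kappa u)\le3\varepsilon$, and $\kappa_{3\varepsilon}(\Pi)\le\kappa u\le15Bn/\varepsilon^2$. □

*Proof of Theorem 2.3(b).* Put $\kappa=\kappa_{\varepsilon/2}(\Pi)$, which we may assume finite. Let $\mu$ be the restriction of $\Pi$ to $\{K\le\kappa\}$. It is exchangeable, $|\mu|\ge1-\varepsilon/2$, and $\mu_1\le P$. For $s\ge2$,

$$\mu_s\le\mathbf 1_{\{r_s\le\kappa^{s-1}\}}\Pi_s\le\kappa^{s-1}P^{\otimes s}.$$

Apply Lemmas A.4 and A.3. □

For exchangeable $(Y_1',\dots,Y_B')\sim\Pi$, put $I_s=\mathrm{KL}(\Pi_s\|P^{\otimes s})$ and $I_0=0$, and suppose $I_B<\infty$. The increment $I_{s+1}-I_s$ equals $I_1$ plus the mutual information between $Y_{s+1}'$ and $(Y_1',\dots,Y_s')$. By exchangeability, it is nondecreasing in $s$. Therefore

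$$I_s\le\frac sBI_B,\qquad\text{and}\qquad I_s\le\frac{s-1}{B-1}I_B\quad\text{if }I_1=0\text{ and }s\ge1.\tag{13}$$

*Proof of Corollary 2.4.* Define $I_s$ from $\pi$ and $p$. Under $\pi^{\otimes m}$, each $\log r_s$ is a sum of $m$ independent, identically distributed, integrable terms with mean $I_s$. By the law of large numbers and (13),

$$\frac{\log K}m\longrightarrow\max_{s\ge2}\frac{I_s}{s-1}=\frac{I_B}{B-1}$$

in probability. Both quantiles in Theorem 2.3 have this exponential rate. □

*Proof of Proposition 2.5.* Let $j^*$ be the least $j\ge1$ with $\tau\le2^jn$, and put $p_j=\Pr(j^*=j)$. Since $\Pr(j^*>j)\le2^{-j}$, we have $\mathbb Ej^*\le2$. Comparison with the distribution $(2^{-j})_{j\ge1}$ gives $\sum_jp_j\log(1/p_j)\le\log4$.

For an exact rule, apply Lemma A.1 with $M=\lfloor2^jn\rfloor$. The output measure on $\{j^*=j\}$ has density at most $b_j=(e^22^jn/B)^{B-1}$. Convexity of the divergence gives

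$$\mathrm{KL}(\Pi^P\|P^{\otimes B})\le\sum_jp_j\log\frac{b_j}{p_j}\le(B-1)\log\frac{4e^2n}B+\log4\le(B-1)L_n.$$

For an arbitrary rule, (6) bounds the density by $\binom MB\le(e2^jn/B)^B$. The same calculation gives the bound $BL_n$. □

## B PROOFS FOR SECTION 3

**Lemma B.1.** *Let $f:\mathcal Y^m\to[0,1]$ be symmetric, let $0<\alpha\le1$, and suppose $\mathbb E[f\mid Y_S]\le\alpha8^{|S|}$ almost surely for every $S\subseteq[m]$. Let $U$ be as in (11), $\ell\ge2$, and $k\ge\max\{\ell,\log(1/\alpha)\}$. If $\zeta=36\sqrt{k\ell m/m'}\le1/2$, then*

$$\|U-\mathbb Ef\|_\ell\le2e\alpha\zeta.$$

*Proof of Lemma B.1.* Fix $s\ge1$ and write $w_j=w_j(h_s,m)$. Choose $j$ attaining $\Gamma_s=\max_jk^{j/2}w_j$. For $y\in\mathcal Y^j$, put

$$g=(\partial_{[j]}f)(y,Y_{j+1},\dots,Y_m),\qquad H=\sum_{T\subseteq[m]\setminus[j],\ |T|=s-j}h_s(y,Y_T).$$

Then $H$ is the orthogonal Hoeffding component of $g$ of degree $s-j$. Expanding $\partial_{[j]}$ gives $|g|\le2^j$ and $\|g\|_1\le\alpha9^j$ for almost every $y$. Interpolation yields

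$$\|g\|_{k/(k-1)}\le9^j\alpha^{1-1/k}\le e\alpha9^j.$$

By the choice of $j$, for $0\le i\le s-j$ and almost every $y$,

$$k^{i/2}w_i\big(h_s(y,\cdot),m-j\big)\le k^{i/2}w_{j+i}\le w_j.$$

Hölder's inequality and Lemma A.2 now give

$$\|H\|_2^2=\mathbb E[gH]\le e\alpha9^j(4\sqrt k)^{s-j}w_j.$$

The essential supremum of the left side over $y$ is $w_j^2$. Hence

$$\Gamma_s\le e\alpha(9\sqrt k)^s.\tag{14}$$

For every $i\le s$, we have $\binom{m-i}{s-i}/\binom{m'-i}{s-i}\ge c_s$. Thus $c_sw_i(h_s,m')\le c_s^{1/2}w_i(h_s,m)$. Apply Lemma A.2 with exponent $\ell\le k$ to each term of (11). By (14),

$$\|U-\mathbb Ef\|_\ell\le\sum_{s\ge1}(4\sqrt\ell)^s(m/m')^{s/2}\Gamma_s\le e\alpha\sum_{s\ge1}\zeta^s\le2e\alpha\zeta.\qquad\square$$

*Proof of Theorem 3.1.* Take $M$ and $\delta$ from Algorithm 1 and put $\ell=\log(B/\delta)$. The truncated measure satisfies $\mu\le\Pi^P$ and $|\mu|\ge1-\varepsilon/2$. Since $n\ge B$, condition (1) implies $N\ge M$ and $N\ge B/\delta$.

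Suppose first that (1) holds with $B$ in place of the minimum. By Lemma A.1, Lemma A.4 applies with $\kappa=e^2M/B$. Lemma A.3 gives the required rule.

Suppose next that (1) holds with $\log(n/\varepsilon)$. The weights in step 2 of Algorithm 1 induce $\mu$, since a pool read in random order is again an independent sequence. Index $i$ is among the first $M$ indices with probability $M/N$. Given $Y_i=y$, it follows that

$$\Lambda_i=U/\alpha,\qquad\alpha=B/M,$$

where $U$ averages the function $f(y;\cdot)$ of Lemma A.1 over the $(M-1)$-subsets of the other $N-1$ responses.

By (7) and $e^2<8$, the conditional bounds required in Lemma B.1 hold for almost every $y$. In particular, $\mathbb Ef(y;\cdot)\le\alpha$. Take $k=\max\{\ell,\log(M/B)\}=O(\log(n/\varepsilon))$. For sufficiently large $C$ in (1), Lemma B.1 gives

$$\|(\Lambda_i-1)_+\|_\ell\le72e\sqrt{k\ell M/N}\le\delta/e.$$

Lemma A.3 completes the proof. □

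*Proof of Corollary 3.2.* Diversity is the expectation of a function with values in $[0,\Delta^2/(2s_0^2)]$. The rule of Theorem 3.1 therefore has diversity at least $v-\varepsilon\Delta^2/(2s_0^2)$. On each pool, its subset distribution is feasible for the program that Release maximizes. □

## C PROOFS FOR SECTION 4

Translate the features so that $m_0=0$. We use three standard properties of the divergence. It does not increase under the feature map. It is superadditive over coordinates when the reference measure is a product. Finally, the Gaussian maximum-entropy inequality shows that a distribution $\nu$ on $\mathbb R^B$ with second-moment matrix $A$ satisfies

$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I_B)\big)\ge\tfrac12(\operatorname{tr}A-B-\log\det A).\tag{15}$$

*Proof of Theorem 4.1(a).* Rescale so that $\operatorname{tr}\Sigma=1$, and write $X_{ij}=\sqrt{\sigma_j}Z_{ij}$ in an eigenbasis. Exactness gives $Z_{ij}\sim\mathcal N(0,1)$. With $a_j=-\mathbb EZ_{1j}Z_{2j}$,

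$$\mathrm{Div}-1=-\mathbb E\langle X_1,X_2\rangle=\sum_j\sigma_ja_j.$$

The second-moment matrix of $(Z_{1j},\dots,Z_{Bj})$ has eigenvalue $1+a_j$ with multiplicity $B-1$ and eigenvalue $1-(B-1)a_j$ once. By (15) and Proposition 2.5, $\sum_j\psi(a_j)\le(B-1)L_n$. This proves the first inequality.

The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$ and

$$\psi''(a)=\frac{(B-1)^2}{2(1-(B-1)a)^2}+\frac{B-1}{2(1+a)^2}.$$

For $a\ge0$, $\psi''$ is nondecreasing, so $\psi(a)\ge B(B-1)a^2/4$. The maximum defining $G$ may be restricted to $a_j\ge0$. The Cauchy–Schwarz inequality gives the second inequality. □

*Proof of Theorem 4.1(b).* Keep $\operatorname{tr}\Sigma=1$. Put $L=\log N\ge1$ and $G_*=G((B-1)L)$. The function $G$ is concave and nondecreasing, with $G(0)=0$. By (a), every exact rule with cost at most $N$ has gain at most $(1+(\log60)/L)G_*$. It remains to bound the gain of Release from below.

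*A target distribution.* Fix $0<\gamma<1/4$, and choose maximizers $a_j\ge0$ for $G((1-2\gamma)(B-1)L)$. Let $\Pi$ be the Gaussian batch distribution with marginals $P_0$, independent principal directions, and pairwise correlation $-a_j$ in direction $j$. For $g=-\langle X_1,X_2\rangle$, concavity gives

$$(1-2\gamma)G_*\le\mathbb E_\Pi g\le G_*.$$

By (13), $I_s\le(1-2\gamma)(s-1)L$. The eigenvalues $c$ of the standardized covariance of $\Pi_s$ lie in $(0,2]$. Under $\Pi$, the mean and variance of $\log r_s$ are

$$I_s=\tfrac12\sum_c(c-1-\log c),\qquad\tfrac12\sum_c(c-1)^2\le8I_s.$$

Chebyshev's inequality and a union bound give $\Pi(K>N^{1-\gamma})\le2^{B+3}/(\gamma^2L)$.

For $N\ge N_0(B,\gamma)$, we therefore have $\kappa_{\gamma/2}(\Pi)\le N^{1-\gamma}$, and Theorem 2.3(b) applies on the feature space. It gives an equal-inclusion rule of size $N$ whose feature distribution $\Pi'$ satisfies $\mathrm{TV}(\Pi,\Pi')\le\gamma$. Thus

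$$|\mathbb E_\Pi g-\mathbb E_{\Pi'}g|\le\sqrt{2\gamma}\,\big(\mathbb E_\Pi g^2+\mathbb E_{\Pi'}g^2\big)^{1/2}.\tag{16}$$

*The scale of the gain.* Put $m=\lceil L\rceil$, extend $(\sigma_j)$ by zeros, and define

$$A_1=\sum_{j\le m}\sigma_j,\qquad A_2=\Big(m\sum_{j>m}\sigma_j^2\Big)^{1/2},\qquad A=A_1+A_2.$$

Then $m\sigma_j\le A$ for $j>m$. Set $b_j=1/(4B)$ for $j\le m$ and $b_j=m\sigma_j/(4BA)$ for $j>m$. On $[0,1/(4B)]$ we have $\psi(b)\le B^2b^2$, so $\sum_j\psi(b_j)\le m/8\le L$. Hence

$$G_*\ge\sum_j\sigma_jb_j=\frac{A_1+A_2^2/A}{4B}\ge\frac A{8B}.\tag{17}$$

*Second moments.* Under $\Pi$, the variance of $g$ is $\sum_j\sigma_j^2(1+a_j^2)\le2A^2$. Thus $\mathbb E_\Pi g^2\le G_*^2+2A^2$.

Under $\Pi'$, the marginals are Gaussian, so the first $m$ directions contribute at most $\sqrt3A_1$ to $\|g\|_2$. The other directions contribute at most $\|V\|_2$, where $V$ is the maximum of $|\sum_{j>m}\sigma_jZ_jZ_j'|$ over pairs $Z,Z'$ of standardized features at distinct pool indices. For $\theta=m/(2A)$, we have $\theta\sigma_j\le1/2$ for $j>m$. Each fixed pair therefore satisfies

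$$\mathbb E\exp\Big(\pm\theta\sum_{j>m}\sigma_jZ_jZ_j'\Big)=\prod_{j>m}(1-\theta^2\sigma_j^2)^{-1/2}\le e^{m/4}.$$

A union bound gives $\Pr(V>uA)\le e^{m(9/4-u/2)}$, so $\|V\|_2\le CA$.

By (16) and (17), $\mathbb E_{\Pi'}g\ge(1-2\gamma-CB\sqrt\gamma)G_*$. Release does at least as well as any equal-inclusion rule of the same size. Since $N_0$ does not depend on $d$ or $\Sigma$, letting $\gamma\downarrow0$ proves the uniform statement. □

For (2), take $a_j=2(1-\gamma)\sigma_j\sqrt{d_{\rm eff}L/B}$ with fixed $\gamma\in(0,1)$. These numbers tend to zero uniformly, and $\psi(a)\sim B(B-1)a^2/4$, so they are eventually feasible. As $\gamma\downarrow0$, they match the Cauchy–Schwarz bound. For (3), convexity shows that equal $a_j$ are optimal. They solve $\psi(a)=(B-1)L/d$, and $v$ is the limit of $1+a$.

*Proof of Proposition 4.2.* Rescale so that $\operatorname{tr}\Sigma=1$, and put $H=-\sum_{i\ne i'}\langle X_i,X_{i'}\rangle$. The expectation of $H$ under the rule is $B(B-1)(\mathrm{Div}-1)$.

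Under independent sampling, $H$ is affine in each $X_i$. Replacing the $X_i$ one at a time by $\mathcal N(0,\beta\Sigma)$ vectors therefore cannot decrease $\mathbb Ee^{\theta H/\beta}$. After the replacement, $H/\beta=\sum_k\lambda_k\xi_k^2$ with independent standard normal $\xi_k$. For each $j$, the coefficients include $\sigma_j$ with multiplicity $B-1$ and $-(B-1)\sigma_j$ once. Thus

$$\sum_k\lambda_k=0,\qquad\max_k\lambda_k=\sigma_1,\qquad v:=\sum_k\lambda_k^2=\frac{B(B-1)}{d_{\rm eff}}.$$

For $0<\theta<1/(2\sigma_1)$, under independent sampling,

$$\log\mathbb Ee^{\theta H/\beta}\le\sum_k\big[-\tfrac12\log(1-2\theta\lambda_k)-\theta\lambda_k\big]\le\frac{\theta^2v}{1-2\theta\sigma_1}.$$

Put $I=(B-1)L_n$. Proposition 2.5 and the variational formula for the divergence bound the expectation of $H/\beta$ under the rule by

$$\inf_\theta\Big(\frac I\theta+\frac{\theta v}{1-2\theta\sigma_1}\Big)=2\sqrt{vI}+2\sigma_1I.$$

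Multiply by $\beta/(B(B-1))$. □

*Proof of Theorem 4.3.* For the upper bound, average the second-moment matrices of $(X_{1j},\dots,X_{Bj})$ over $j\in[d]$. Write the diagonal entries of the average as $t^2$, with $t>0$, and its other entries as $-at^2$. Then $\mathrm{Div}=t^2(1+a)$. The triangle inequality for $W_2$, applied with $\delta_0$, gives $t\le1+\rho$.

The right side of (15) is convex in $A$. Proposition 2.5 therefore gives

$$\tfrac B2(t^2-1-\log t^2)+\psi(a)\le BR+O(1/d).$$

Replacing $t$ by $\max\{t,1\}$ and $a$ by $\max\{a,0\}$ preserves the constraints and does not lower the objective. The feasible sets are compact, so the upper limit of the diversity is at most (4).

For the lower bound, move a maximizer of (4) slightly toward $(1,0)$. By convexity, the new point has $t<1+\rho$ and satisfies the last constraint with some $R'<R$ in place of $R$. Let $\Pi$ be the centered Gaussian batch distribution with independent coordinates $j\in[d]$, each with variance $t^2$ and pairwise covariance $-at^2$. It has diversity $t^2(1+a)$ and distortion $t-1$.

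Choose $R''\in(R',R)$, and put $\kappa=e^{dR''}$ and $N=\lfloor e^{dR}\rfloor$. By (13), $I_s\le sdR'$. Let $\mu$ be the restriction of $\Pi$ to the event that $(d\Pi_{|S|}/dP_0^{\otimes|S|})(X_S)\le\kappa^{|S|}$ for every nonempty $S$. Then $\mu_s\le\kappa^sP_0^{\otimes s}$, and the law of large numbers gives $|\mu|\to1$.

Let $r$ be the density of $\mu$. On a pool with features $\xi_1,\dots,\xi_N$, put $q(J)=r(\xi_J)/\binom NB$ and $T=\sum_Jq(J)$. Then $\mathbb ET=|\mu|\le1$. If $|J\cap J'|=s\ge1$, then $\mathbb E[r(\xi_J)r(\xi_{J'})]\le\kappa^s$. Hence

$$\operatorname{Var}T\le\sum_{s=1}^B\binom Bs\Big(\frac{B\kappa}N\Big)^s\longrightarrow0.$$

Select $J$ with probability $q(J)/\max\{1,T\}$, and select a uniform subset with the remaining probability. The feature distribution $\Pi'$ of this rule satisfies

$$\mathrm{TV}(\Pi,\Pi')\le1-|\mu|+\mathbb E(T-1)_+\longrightarrow0.$$

Since $\mathbb Ee^{\|\xi_1\|^2/4}=2^{d/2}$, a union bound shows that $\max_{i\le N}\|\xi_i\|^2/d$ has second moment bounded uniformly in $d$. The same holds for $\|X_1\|^2/d$ under $\Pi$. The Cauchy–Schwarz inequality gives

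$$\frac1d\int\|x_1\|^2\,d|\Pi-\Pi'|\longrightarrow0,$$

where $|\Pi-\Pi'|$ is the variation measure. The diversity of $\Pi'$ therefore tends to $t^2(1+a)$. A coupling that leaves the common mass in place gives

$$W_2(\Pi_1,\Pi_1')^2\le2\int\|x_1\|^2\,d|\Pi-\Pi'|=o(d).$$

The distortion of $\Pi'$ thus tends to $t-1<\rho$, and the rule is admissible for large $d$. Letting $(t,a)$ approach the maximizer proves the theorem. □
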